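# How Many Noises Does a Private Newton Step Need? Exact Rates for $k$ Rounds of the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method minimizes a convex quadratic in one step. The private Newton method of Ganesh, Haghifam, Steinke and Thakurta releases such a step through two successive Gaussian mechanisms. We ask what $k$ successive Gaussian mechanisms can achieve when each may release an arbitrary low-sensitivity function of the empirical loss. Let $\nu=\sqrt d/(n\sqrt\rho)$ be the optimal excess loss under $\rho$-zCDP. We show that in high dimension the minimax excess loss with $k$ rounds is $\Theta(\nu^{1-1/a_k})$, where $a_k=3,7,17,41,\dots$ obeys the Pell recurrence. The rate is the same for quadratics and for general smooth convex losses, and the constants do not depend on $k$. It is attained by a new cubic-regularized algorithm that improves on localization from the third round on. Reaching the optimal excess loss therefore takes $\log_{1+\sqrt2}\log(1/\nu)+O(1)$ rounds.

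## 1 Introduction

In private convex optimization we are given records $S=(z_1,\dots,z_n)$ and must minimize $\ell(w)=\frac1n\sum_i f(w,z_i)$ under differential privacy. For normalized losses in dimension $d$, the best excess loss under $\rho$-zCDP is of order
$$\nu=\frac{\sqrt d}{n\sqrt\rho}.$$

Most algorithms for this task repeat one operation: compute a vector, bound its sensitivity, and release it with Gaussian noise. Output perturbation does this once. Private gradient descent does it polynomially many times. The *double noise* Newton method of [GHST23] does it twice per step:
$$\tilde g=\nabla\ell(w)+\xi_1,\qquad w^+=w-\Psi(\nabla^2\ell(w))^{-1}\tilde g+\xi_2 .$$
Here $\Psi$ raises the small eigenvalues of the Hessian in order to bound the sensitivity of the second release.

On a quadratic loss, a single second-order oracle call determines the exact minimizer. The only remaining difficulty is to release it. *Are two noises enough for this, perhaps with a better $\Psi$ or with entirely different statistics? What does each further noise buy?*

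We answer both questions. Define
$$a_{-1}=a_0=1,\qquad a_j=2a_{j-1}+a_{j-2}.$$
In high dimension, the minimax excess loss with $k$ rounds of the Gaussian mechanism is $\Theta(\nu^{1-1/a_k})$. The table lists the exponents of $\nu$.

| Rounds | 1 | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|---|
| Tuned localization (Remark 4.2) | 2/3 | 6/7 | 14/15 | 30/31 | $1-1/(2^{k+1}-1)$ |
| Minimax (this paper) | 2/3 | 6/7 | 16/17 | 40/41 | $1-1/a_k$ |

### 1.1 A Faster Algorithm for Smooth Convex Functions

Once a noisy gradient at a point is public, a step computed from it has sensitivity proportional to its distance from that point. Spending a whole round on this gradient is wasteful. In Section 4 we overlap the two releases, so that each round publishes a new iterate together with the gradient at the previous one. The noise level of a round then depends on the two preceding levels, which produces the Pell recurrence.

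### 1.2 A Matching Lower Bound for Quadratics

Our main result, in Section 5, is that this recurrence cannot be improved. The lower bound allows nonlinear queries of any dimension, adaptive privacy budgets and unlimited computation. In particular, no fixed number of noises releases a Newton step at the optimal rate. By contrast, one sample from the regularized exponential mechanism attains $O(\nu)$ [GLL22].

## 2 Related Work

The optimal rate goes back to [BST14]. Output perturbation [CMS11] attains $\nu^{2/3}$ for smooth losses [ZZMW17, LR21]. The localization method of [FKT20] attains optimal rates with logarithmically many phases, and is the closest earlier algorithm. Private Newton methods are studied in [ABL21, GHST23]. Our algorithm combines localization, double noise, cubic regularization [NP06], and a gradient-corrected subproblem in the style of [SSZ14].

Steinke [Ste25] asked whether Gaussian queries can match the exponential mechanism for selection, and Leeman and Manurangsi [LM25] showed that they nearly can. Our model is similar, but it counts rounds of vector queries and gives access to the data only through the empirical loss.

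Lower bounds are known for batched stochastic optimization [DRY18] and for private gradient oracles [MN25]. They use the fact that an oracle call reveals only local information, whereas our queries see the whole loss function. Our use of Gaussian matrices is in the spirit of matrix–vector lower bounds such as [BHSW20].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal W$ for the unit ball. Two datasets are neighbors if they differ in one record. We assume $\nu\le1$ and consider two classes of losses.

- **Smooth convex losses.** Each $f(\cdot,z)$ is convex and $1$-smooth on $\mathbb R^d$, and $\|\nabla f(0,z)\|\le1$.
- **Quadratics.** This is the subclass with $f(w,(b,H))=\frac12w^\top Hw-\langle b,w\rangle$ and records in $\mathcal Z=\{(b,H):\|b\|\le1,\ 0\preceq H\preceq I\}$.

**Definition 3.1.** A *$k$-round Gaussian algorithm with budget $\rho$* observes
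$$y_j=q_j(y_{<j},\ell)+Z_j,\qquad j=1,\dots,k,$$
where the $Z_j$ are independent standard Gaussian vectors. It then outputs a point $\hat w(y)\in\mathbb R^d$. Each query $q_j(y_{<j},\cdot)$ is a measurable vector-valued function of the empirical loss $\ell$. The global $\ell_2$-sensitivities of the queries must satisfy $\sum_j\Delta_j(y_{<j})^2\le2\rho$ for every transcript. Data-independent randomness is allowed.

Such an algorithm is $\rho$-zCDP [BS16, ST22]. For example, $T$ full-batch iterations of the double noise method use $2T$ rounds.

Let $\mathcal E_k$ be the smallest worst-case value of $\mathbb E\,\ell(\hat w)-\min\ell$ among these algorithms. The worst case is taken over datasets for which $\ell$ has a global minimizer in $\mathcal W$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 An Optimal $k$-Round Algorithm for Smooth Convex Functions

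Set
$$X=2\nu^{-1/a_k},\qquad \nu_j=2^{2+j/2}\nu,\qquad \delta_j=2^{-j/2}X^{(1-a_j)/2},\qquad M_j=\nu_j/\delta_j .$$

> **Algorithm 1: Overlapped double noise**
>
> Set $v_{-1}=v_0=0$. For $j=1,\dots,k$:
>
> 1. Let $\lambda_j=M_j(\delta_{j-2}+\|v_{j-1}-v_{j-2}\|)$.
> 2. Let $\xi_{j-1}=\tilde g_{j-1}-\nabla\ell(v_{j-2})$, with $\xi_0=0$. Compute
> $$p_j=\arg\min_{w\in\mathcal W}\ \ell(w)+\langle\xi_{j-1},w\rangle+\frac{\lambda_j}2\|w-v_{j-1}\|^2+\frac{M_j}3\|w-v_{j-1}\|^3 .$$
> 3. In one round, release both $w_j=p_j+\mathcal N(0,\delta_j^2I/d)$ and $\tilde g_j=\nabla\ell(v_{j-1})+\mathcal N(0,\nu_j^2I/d)$.
> 4. Let $v_j$ be the projection of $w_j$ onto $\mathcal W$.
>
> Output $w_k$.

For $j\ge2$, the data enter step 2 only through $\ell(w)-\langle\nabla\ell(v_{j-2}),w\rangle$. Near $v_{j-2}$, one record has little influence on the gradient of this function. The cubic term turns this local fact into a global sensitivity bound.

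**Theorem 4.1.** *For smooth convex losses and every $k\ge1$, Algorithm 1 is a $k$-round Gaussian algorithm with budget $\rho$, and*
$$\mathbb E\,\ell(w_k)-\min_{\mathcal W}\ell\le312\,\nu^{1-1/a_k}.$$

**Remark 4.2 (Comparison with localization).** Iterated output perturbation with weights $\lambda_j$ has noise levels $\delta_j\approx\nu/\lambda_j$. Its usual error bound is $\sum_j\lambda_j\delta_{j-1}^2+\delta_k^2$. Balancing these terms at $\nu X$ gives $\delta_j\approx\delta_{j-1}^2/X$, and hence the first row of the table. Algorithm 1 has $\delta_j\approx\delta_{j-1}^2\delta_{j-2}/X$.

**Remark 4.3.** On a quadratic, each $p_j$ is a cubic-regularized Newton step with $\lambda_jI$ added to the Hessian. The whole run then needs one second-order oracle call.

## 5 Lower Bound for Quadratics

**Theorem 5.1.** *Suppose that $\rho\le1$ and $d\ge C\nu^{-15}$. For quadratics and every $k\ge1$,*
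$$\mathcal E_k\ge c\,\nu^{1-1/a_k}.$$

Since $a_k=\Theta((1+\sqrt2)^k)$, the two theorems give the following.

**Corollary 5.2.** *Under these assumptions, $\mathcal E_k=\Theta(\nu^{1-1/a_k})$ uniformly in $k$, for both classes of losses. For any fixed $C_0\ge624$, the least $k$ with $\mathcal E_k\le C_0\nu$ is $\log_{1+\sqrt2}\log(1/\nu)+O(1)$ as $\nu\to0$.*

**Remark 5.3.** Some condition on the dimension is necessary. Adding Gaussian noise to the coefficients of a quadratic takes one round and gives excess loss $O(\nu\sqrt d)$. If every record has a rank-one Hessian, it gives $O(\nu)$. Our hard instances therefore use Hessians of high rank. We have not optimized the constants or the exponent 15.

### 5.1 The Hard Instances

Let $d_0=1$, and let $d_j=\lfloor d/2^{j+1}\rfloor$ for $j\ge1$. Let $\theta=(G_0,\dots,G_k)$, where $G_j$ is a $d_j\times d$ matrix and all entries are independent standard Gaussians. Put $A(G)=G/\max\{2\sqrt d,\|G\|\}$ and
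$$\ell_\theta(w)=\nu\kappa_0\Big(\frac12\|w\|^2-A(G_0)w\Big)+\frac\nu2\sum_{j=1}^k\kappa_j\|A(G_j)w\|^2. \tag{1}$$
The weights will satisfy $\nu\sum_j\kappa_j\le\frac12$. Then the coefficients of $\ell_\theta$ lie in $\frac12\mathcal Z$, and its minimizer lies in $\mathcal W$.

A good output must correlate with $G_0$, and each $A(G_j)$ must annihilate it up to precision $r_j=\sqrt{\kappa_0/\kappa_j}$.

### 5.2 Main Ingredients

First, every query is approximately Lipschitz in the coefficients of the loss.

**Lemma 5.4.** *Let $n\ge2$, and let $q$ be a function of the empirical loss with sensitivity $\Delta$. For $(b,H),(b',H')\in\frac12\mathcal Z$,*
$$\|q(b,H)-q(b',H')\|\le\Delta\big(2+4n\max\{\|b-b'\|,\|H-H'\|\}\big).$$

Second, such a function barely notices when a matrix is resampled along an independent random direction. Write $\bar e=e/\|e\|$, and let
$$G[e\to g']=G+(g'-G\bar e)\bar e^\top .$$
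This matrix maps $\bar e$ to $g'$ and agrees with $G$ on $e^\perp$. Let $\gamma$ denote the standard Gaussian law in any dimension.

**Lemma 5.5.** *Let $G$ be a random $d'\times d$ matrix, with $d'\le d$, whose law has divergence $D$ from $\gamma$. Let $e$ be a random unit vector with $\mathbb E\,ee^\top\preceq\sigma I/d$, and let $g'\sim\gamma$. Suppose that $G,e,g'$ are independent. If a vector-valued map satisfies $\|\Phi(M)-\Phi(M')\|\le\kappa(1+\|M-M'\|)$ for all $M,M'$, then*
$$\mathbb E\|\Phi(G[e\to g'])-\Phi(G)\|^2\le C\kappa^2\sigma\,(1+D/d)\,d^{2/3}.$$

Third, Gaussian transcripts obey a weak triangle inequality for KL divergence. This is the only place where we use the form of the mechanism. Write
$$\Phi_j(\ell)=\big(q_1(\ell),\dots,q_j(y_{<j},\ell)\big).$$
This map is determined by $y_{<j}$ and has sensitivity at most $\sqrt{2\rho}$.

**Lemma 5.6.** *Let $Q$ and $Q'$ be laws of $(\Xi,y_{\le j})$ with the same marginal on $\Xi$. Suppose that, given $\Xi$, they generate $y_{\le j}$ by running the algorithm on losses $\ell_\Xi$ and $\ell'_\Xi$ respectively. Then for every law $P$,*
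$$\mathrm{KL}(P\|Q')\le2\,\mathrm{KL}(P\|Q)+\mathbb E_P\|\Phi_j(\ell_\Xi)-\Phi_j(\ell'_\Xi)\|^2 .$$

### 5.3 Where the Recurrence Comes From

This subsection is an outline. The proof is in Appendix C.

We build directions $e_0,e_1,\dots$ and instances $\theta^j$ obtained from $\theta$ by changing only $G_j$. The direction $e_j$ looks random given $\theta^j$ and the first $j$ answers. It also lies within distance $\epsilon_j$ of a direction that looks random given the true $\theta$ and the whole transcript.

To hide $G_j\bar e_{j-1}$ from the first $j$ rounds, we change the instance in two moves.

1. We pass to $\theta^{j-1}$ by resampling $G_{j-1}$ along $e_{j-2}$. By Lemmas 5.4 and 5.5, the queries move by about $\kappa_{j-1}\epsilon_{j-2}\sqrt d$.
2. At the new instance, $e_{j-1}$ looks random. By Lemma 5.5, resampling $G_j$ along it is almost free.

Thus the cost involves $\kappa_{j-1}$ and not the much larger $\kappa_j$. We build $e_j$ from the hidden vector, and obtain $\epsilon_j\approx\kappa_{j-1}\epsilon_{j-2}$.

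A good output correlates with $e_0$. The correlation passes from $e_{j-1}$ to $e_j$ whenever $r_j\epsilon_j\ll\epsilon_0$. At the threshold, this gives $\kappa_{j+1}\approx\kappa_j^2\kappa_{j-1}$, which is the Pell recurrence in the exponents. No output can correlate with $e_k$, so we reach a contradiction.

## 6 Future Directions

We determined the cost of limiting a private optimizer to $k$ Gaussian mechanisms, for smooth convex losses in high dimension. Our lower bound does not cover queries that inspect individual records, such as per-example clipping or subsampling. It would be interesting to know whether they change the exponents. We also leave open the exact rates in moderate dimension, for Hessians of intermediate rank, and for non-smooth losses.

## A Notation and Standard Facts

For a random vector $Y$, let $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $D(Y|\mathcal F)=\mathbb E\,\mathrm{KL}(\mathrm{law}(Y|\mathcal F)\,\|\,\gamma)$. Let $J(\mu)=\mathbb E_\mu\|\nabla\log(d\mu/d\gamma)\|^2$. We use the following facts; see [BGL14, Vil09].

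**(F1)** *Donsker–Varadhan.* $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$.

**(F2)** *Chain rule and data processing.* If $Y$ is standard Gaussian and independent of $\mathcal F$ under $Q$, then under $P$ we have $D(Y|\mathcal F)\le\mathrm{KL}(P\|Q)$.

**(F3)** *Talagrand and Gross.* $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)\le J(\mu)$. Optimal couplings can be selected measurably. So from $Y$, $\mathcal F$ and fresh randomness one can construct $\hat Y\sim\gamma$, independent of $\mathcal F$, with $\mathbb E\|\hat Y-Y\|^2\le2D(Y|\mathcal F)$.

**(F4)** *Smoothing.* If $Y\sim\mu$ and $W\sim\gamma$ are independent, then the law of $\sqrt{1-h^2}\,Y+hW$ has $J\le2\,\mathrm{KL}(\mu\|\gamma)/h^2$. Indeed, along the Ornstein–Uhlenbeck flow $J$ is nonincreasing and equals $-\frac{d}{d\tau}\mathrm{KL}$, and this law is reached at a time $\tau\ge h^2/2$.

**(F5)** *Poincaré.* For independent $Y,Y'\sim\gamma$ and smooth $F$, we have $\mathbb E\|F(Y)-F(Y')\|^2\le2\,\mathbb E\|\nabla F(Y)\|_F^2$.

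We also use the usual Gaussian and $\chi^2$ tail bounds. In particular, a standard Gaussian $d'\times d$ matrix has norm at most $\sqrt d+\sqrt{d'}+x$ with probability at least $1-e^{-x^2/2}$.

## B Appendix of Section 4

### B.1 Privacy Proof of Algorithm 1

Fix the past releases. Let $F,F'$ be the objectives in step 2 for two neighboring datasets, and let $p,p'$ be their minimizers. Put $x=p-v_{j-1}$ and $x'=p'-v_{j-1}$. We have
$$\langle\|x\|x-\|x'\|x',\,x-x'\rangle=\tfrac12(\|x\|+\|x'\|)\big(\|x-x'\|^2+(\|x\|-\|x'\|)^2\big).$$
Together with convexity and the optimality conditions for $p$ and $p'$, this gives
$$\Big(\lambda_j+\frac{M_j}2\|x\|\Big)\|p-p'\|^2\le\langle\nabla F'(p)-\nabla F'(p'),p-p'\rangle\le\|\nabla F'(p)-\nabla F(p)\|\,\|p-p'\|.$$

For $j\ge2$, smoothness gives $\|\nabla F'(p)-\nabla F(p)\|\le\frac2n\|p-v_{j-2}\|$. For $j=1$ the bound is $\frac2n(1+\|x\|)$, and $\delta_{-1}\ge1$. In both cases it is at most $\frac2n(\|x\|+\lambda_j/M_j)$. Hence $\|p-p'\|\le4/(nM_j)$.

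The gradient $\nabla\ell(v_{j-1})$ has sensitivity $4/n$. After rescaling to unit noise variance, each of the two releases has sensitivity $4\sqrt d/(n\nu_j)=2^{-j/2}\sqrt\rho$. Thus $\sum_j\Delta_j^2\le\sum_j2^{1-j}\rho\le2\rho$. ∎

### B.2 Excess Loss of Algorithm 1

Let $x_j=\|p_j-v_{j-1}\|$, $\zeta_j=\|w_j-p_j\|$ and $\mu_j=M_j\delta_{j-2}$. The recurrence for $a_j$ gives
$$\alpha_j:=\mu_j\delta_{j-1}^2=2^{2-j}\nu_jX=2^{4-j/2}\nu X .$$
Define $\Gamma_j=\mathbb E[\ell(p_j)-\min_{\mathcal W}\ell+\mu_jx_j^2/4]$. Comparing $p_1$ with a minimizer of $\ell$ over $\mathcal W$ gives $\Gamma_1\le\mu_1/2+M_1/3\le\alpha_1$.

For $j\ge2$, compare $p_j$ with $p_{j-1}$. We have $\|v_{j-1}-p_{j-1}\|\le\zeta_{j-1}$ and $\mu_j\le\lambda_j\le\mu_j+M_j(x_{j-1}+\zeta_{j-1})$. Also,
$$\langle\xi_{j-1},p_{j-1}-p_j\rangle\le\frac{2\|\xi_{j-1}\|^2}{\mu_j}+\frac{\mu_j}4(\zeta_{j-1}^2+x_j^2).$$
Therefore
$$\ell(p_j)+\frac{\mu_j}4x_j^2\le\ell(p_{j-1})+\frac34\mu_j\zeta_{j-1}^2+\frac{M_j}2x_{j-1}\zeta_{j-1}^2+\frac56M_j\zeta_{j-1}^3+\frac{2\|\xi_{j-1}\|^2}{\mu_j}.$$

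We bound the expectations of the last four terms in order.

- The first equals $\frac34\alpha_j$.
- By independence and the AM–GM inequality, the second is at most $\frac{\mu_{j-1}}4\mathbb Ex_{j-1}^2+\alpha_j^2/(4\alpha_{j-1})$, and $\alpha_j\le\alpha_{j-1}$.
- The third is at most $\frac53\alpha_j$, since $\mathbb E\zeta_{j-1}^3\le2\delta_{j-1}^3$ and $\delta_{j-1}\le\delta_{j-2}$.
- The fourth equals $2^{j-3}X^{-1-a_{j-1}}\alpha_j$. This is at most $\alpha_j$, since $X\ge2$ and $a_{j-1}\ge j$.

So $\Gamma_j\le\Gamma_{j-1}+4\alpha_j$, and $\Gamma_k\le155\,\nu X$. Finally, smoothness gives $\mathbb E\ell(w_k)\le\mathbb E\ell(p_k)+\delta_k^2/2$, and $\delta_k^2\le X^{1-a_k}\le\nu X$. This proves Theorem 4.1. ∎

## C Appendix of Section 5

### C.1 Proof of Lemma 5.4

First suppose that $z,z'\in\frac12\mathcal Z$ differ by at most $1/(2n)$ in each component. Realize $z$ as the average of a zero record and $n-1$ copies of $\frac n{n-1}z$, and realize $z'$ likewise.

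Replace the zero record by $(0,I/2)$ in the first dataset, and by $(0,I/2)+n(z-z')$ in the second. Both replacements belong to $\mathcal Z$, and the two new datasets have the same empirical loss. Hence $\|q(z)-q(z')\|\le2\Delta$.

For points at distance $\tau$, split the segment between them into $\lceil2n\tau\rceil$ pieces. ∎

### C.2 Proof of Lemma 5.5

Let $h=d^{-1/6}$ and $L=1+D/d$. Note that $\sigma\ge1$. Let $W$ be an independent standard Gaussian matrix.

*Smoothing the map.* Put $\tilde\Phi(M)=\mathbb E\,\Phi(M+hW)$. It satisfies the same hypothesis as $\Phi$, and $\|\tilde\Phi-\Phi\|\le C\kappa d^{1/3}$ everywhere. Its partial derivatives are $h^{-1}\mathbb E[W_{ab}\Phi(M+hW)]$. Bessel's inequality therefore gives
$$\|\nabla\tilde\Phi(M)\|_F\le C\kappa\sqrt d,\qquad\|\nabla\tilde\Phi(M)-\nabla\tilde\Phi(M')\|_F\le\frac\kappa h(1+\|M-M'\|). \tag{2}$$

*Smoothing the law.* Put $\tilde G=\sqrt{1-h^2}\,G+hW$. By (F1), $\mathbb E\|G\|^2\le CLd$, and so $\mathbb E\|\tilde G-G\|^2\le CLd^{2/3}$. The operation $[e\to g']$ does not increase distances. It thus suffices to prove the bound for $\tilde\Phi$ and $\tilde G$.

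*Restricting to one direction.* Let $R$ be the gradient of the log-density of $\tilde G$ relative to $\gamma$, evaluated at $\tilde G$. By (F4), $\mathbb E\|R\|_F^2\le2D/h^2$.

Condition on $e$ and $\tilde G^\perp=\tilde G(I-ee^\top)$. The log-density of $g=\tilde Ge$ relative to $\gamma$ then has gradient $Re$. By (F3), there is $\hat g\sim\gamma$, independent of $(e,\tilde G^\perp,g')$, with
$$\mathbb E\|\hat g-g\|^2\le\mathbb E\|Re\|^2\le2\sigma L/h^2 .$$

Let $F(x)=\tilde\Phi(\tilde G^\perp+xe^\top)$. Since $e$ is independent of $\tilde G$, the first bound in (2) gives $\mathbb E\|\nabla F(g)\|_F^2\le C\kappa^2\sigma$. The second bound then gives $\mathbb E\|\nabla F(\hat g)\|_F^2\le C\kappa^2\sigma L/h^4$. By (F5),
$$\mathbb E\|F(\hat g)-F(g')\|^2\le C\kappa^2\sigma Ld^{2/3}.$$
Also, $\mathbb E\|F(\hat g)-F(g)\|^2\le C\kappa^2\sigma L/h^2$. Since $F(g)=\tilde\Phi(\tilde G)$ and $F(g')=\tilde\Phi(\tilde G[e\to g'])$, the lemma follows. ∎

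### C.3 Proof of Lemma 5.6

Let $Z_i=y_i-q_i(y_{<i},\ell_\Xi)$ and $m_i=q_i(y_{<i},\ell_\Xi)-q_i(y_{<i},\ell'_\Xi)$. Put $\phi=\sum_i(\langle Z_i,m_i\rangle-\frac12\|m_i\|^2)$. Then
$$\log\frac{dQ}{dQ'}=\phi+\sum_i\|m_i\|^2 .$$
Under $Q$, the vector $Z_i$ is standard Gaussian given $(\Xi,y_{<i})$, and these variables determine $m_i$. So $\mathbb E_Qe^\phi=1$, and (F1) gives $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)$. Now use $\mathrm{KL}(P\|Q')=\mathrm{KL}(P\|Q)+\mathbb E_P\log(dQ/dQ')$. ∎

### C.4 Proof of Theorem 5.1

We bound the average excess loss over $\theta$, so we may fix the internal randomness of the algorithm. In this proof $X=\nu^{-1/a_k}$, and $B$ is a large absolute constant that is chosen last. No other constant in Steps 1 to 6 depends on $B$.

**Step 1: What a good output looks like.** Let $\mathcal G_0$ be the event that both of the following hold:

- $\|G_j\|\le1.6\sqrt d$ for all $j$;
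- the projection of $G_0^\top$ onto $\bigcap_{j\ge1}\ker G_j$ has norm at least $\sqrt d/2$.

This intersection has dimension at least $d/2$. On $\mathcal G_0$ we have $A(G_j)=G_j/(2\sqrt d)$ and $\min\ell_\theta\le-\nu\kappa_0/32$.

Let $\mathcal S$ be the event that the excess loss is at most $\nu\kappa_0/64$. On $\mathcal G_0\cap\mathcal S$, equation (1) gives
$$\frac12\|\hat w\|^2-A(G_0)\hat w+\frac12\sum_{j\ge1}\frac{\|A(G_j)\hat w\|^2}{r_j^2}\le-\frac1{64}.$$
In particular, $\|\hat w\|\le2$. Define $u=\hat w/\max\{2,\|\hat w\|\}$, so that $\|u\|\le1$ always. On $\mathcal G_0\cap\mathcal S$,
$$G_0u\ge\sqrt d/64,\qquad\|G_ju\|\le r_j\sqrt d\quad(j\ge1). \tag{3}$$

If $X<B^4$, it suffices to prove $\mathcal E_k\ge c\nu$. Use (1) without the sum over $j\ge1$, and take $\kappa_0$ to be a small constant. Compare with a run on $\frac{\nu\kappa_0}2\|w\|^2$. Lemmas 5.4 and 5.6 bound the divergence between the two joint laws of $(G_0,y)$ by $C(1+\kappa_0^2d)$. In the comparison run, $u$ is independent of $G_0$, so (3) has probability at most $e^{-cd}$. By (F1), it has probability at most $1/4$ in the true run. Hence $\mathbb P(\mathcal S)\le1/2$, as required.

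From now on we assume $X\ge B^4$.

**Step 2: Parameters.** Set $\kappa_0=X/B^4\ge1$ and $\pi_{-1}=\pi_0=1$. For $j\ge1$, set
$$\pi_j=\kappa_{j-1}\pi_{j-2},\qquad\kappa_j=B^{2j^2}\kappa_0\pi_j^2 .$$
Then $\kappa_1=B^2\kappa_0^3$, and $\kappa_{j+1}=B^{8j}\kappa_j^2\kappa_{j-1}$ for $j\ge1$. By induction, $\kappa_j\le B^{-4j-4}X^{a_j}$. Hence $\nu\sum_j\kappa_j\le\frac12$.

Put $t=r_k$. The sequence $\pi_j$ is nondecreasing, and $1/\nu\ge B^{4a_k}$. It follows that
$$r_j\pi_j=B^{-j^2},\qquad t\pi_j\le B^{-j^2},\qquad t\ge\sqrt\nu,\qquad B^{-k^2}\ge\nu . \tag{4}$$

Write $\Phi_j(\theta)$ for $\Phi_j(\ell_\theta)$. Any two values of this map differ by at most $n\sqrt{2\rho}=\sqrt{2d}/\nu$. The map $A$ is $d^{-1/2}$-Lipschitz. So if $\theta$ and $\theta'$ differ only in block $i$, Lemma 5.4 gives
$$\|\Phi_j(\theta)-\Phi_j(\theta')\|\le12\kappa_i(1+\|G_i-G_i'\|). \tag{5}$$

**Step 3: Auxiliary variables.** Draw $\theta$ and the true transcript $y$. Independently, draw standard Gaussians $s_0,N_j\in\mathbb R^d$ and $g_j'\in\mathbb R^{d_j}$.

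We will define matrices $G_j^\circ$. Let $\theta^j$ be $\theta$ with $G_j$ replaced by $G_j^\circ$, and let $\mathcal F_j$ be the $\sigma$-field generated by $(y_{\le j},\theta^j)$. Start with a rotation:
$$e_0=s_0\cos t+G_0^\top\sin t,\qquad G_0^\circ=G_0\cos t-s_0^\top\sin t .$$

For $j=1,\dots,k$ in turn, set
$$g_j=G_j\bar e_{j-1},\qquad G_j^\circ=G_j[e_{j-1}\to g_j'].$$
Use (F3) to construct $\hat g_j\sim\gamma$, independent of $\mathcal F_j$, with $\mathbb E\|\hat g_j-g_j\|^2\le2D(g_j|\mathcal F_j)$. With $T_j(e)=A(G_j[e\to g_j'])^\top G_j\bar e$, define
$$e_j=A(G_j^\circ)^\top\hat g_j+N_j,\qquad s_j=T_j(s_{j-1})+N_j .$$
Call the resulting joint law $P$. Observe that
$$e_j=T_j(e_{j-1})+A(G_j^\circ)^\top(\hat g_j-g_j)+N_j . \tag{6}$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that, for all $j$:

- $\|g_j'\|\le\sqrt d$ and $\frac34d_j\le\|\hat g_j\|^2\le d$;
- $|\langle g_j,g_j'\rangle|\le d_j/8$;
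- $\|s_j\|\ge\sqrt d/2$ and $\|s_0\|,\|N_j\|\le2\sqrt d$.

The vector $g_j'$ is independent of $g_j$, and $4^k\le1/\nu\le d^{1/15}$. Gaussian tail bounds therefore give $\mathbb P(\mathcal G^c)\le Cke^{-c\sqrt d}\le C/d$.

If $\|G_j\|\le1.6\sqrt d$ and $\|g_j'\|\le\sqrt d$, then $\|G_j[e\to g_j']\|^2\le\|G_j\|^2+\|g_j'\|^2\le4d$ for every $e$. In that case,
$$2\sqrt d\,T_j(e)=G_j^\top G_j\bar e+\langle g_j'-G_j\bar e,\,G_j\bar e\rangle\,\bar e . \tag{7}$$

**Step 4: Both families of directions are spread out.**

**(a)** Given $\mathcal F_j$, the vector $e_j$ is a centered Gaussian. Its covariance lies between $I$ and $2I$ and depends only on $G_j^\circ$. Hence $\mathbb E[\bar e_j\bar e_j^\top|\mathcal F_j]\preceq2I/d$.

**(b)** Given $(\theta,y)$, the law of $s_j$ depends only on $G_1,\dots,G_j$. If these matrices have norm at most $1.6\sqrt d$, then $\mathbb E[\bar s_j\bar s_j^\top|\theta,y]\preceq C^jI/d$.

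To prove the bound in (b), fix a unit vector $x$. When $\|g_j'\|\le\sqrt d$, equation (7) gives
$$|\langle s_j,x\rangle|\le|\langle N_j,x\rangle|+\frac{|\langle\bar s_{j-1},G_j^\top G_jx\rangle|}{2\sqrt d}+C\sqrt d\,|\langle\bar s_{j-1},x\rangle| .$$
Outside an event of conditional probability $Ce^{-cd}$, we have both $\|g_j'\|\le\sqrt d$ and $\|s_j\|\ge\sqrt d/2$. Take second moments and induct on $j$.

**Step 5: The two families stay close.** Let
$$\eta_j=\|\hat g_j-g_j\|_{L^2}/\sqrt d,\qquad\epsilon_j=\|\bar e_j-\bar s_j\|_{L^2},\qquad\epsilon_{-1}=t .$$
We claim that, for an absolute constant $C_1$,
$$\eta_j,\ \epsilon_j\le C_1^{\,j+1}\,t\,\pi_j . \tag{8}$$

From the rotation, $\epsilon_0\le Ct$. On $\mathcal G$, equation (7) gives $\|T_j(e)-T_j(s)\|\le C\sqrt d\,\|\bar e-\bar s\|$. Together with (6) and $\|\bar e-\bar s\|\le2\|e-s\|/\|s\|$, this gives
$$\epsilon_j\le C(\eta_j+\epsilon_{j-1}+t). \tag{9}$$
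It remains to bound $\eta_j$, assuming (8) at earlier indices.

*Three reference laws.* Let $\Xi=(\theta,s_0,g'_{\le j},e_{<j})$. We define three laws of $(\Xi,y_{\le j})$. In all three, the $e_i$ are generated by (6) with its middle term omitted. Given $\Xi$, the algorithm is run:

- on $\theta$, under $Q$;
- on $\theta^{j-1,j}$, under $Q'$, where $\theta^{j-1,j}$ has $G_{j-1}^\circ,G_j^\circ$ in place of $G_{j-1},G_j$;
- on the zero loss, under $Q''$.

The pair $(\theta,y_{\le j})$ has the same law under $P$ and $Q$. Each $e_i$ with $i\ge1$ contains fresh noise $N_i$. So the chain rule, convexity of KL and (6) give
$$\mathrm{KL}(P\|Q)\le\frac d2\sum_{1\le i<j}\eta_i^2\le d .$$
The last inequality uses (4), (8) and a large $B$. Lemma 5.6 then gives
$$\mathrm{KL}(P\|Q'')\le4d/\nu^2. \tag{10}$$

Under the reference laws, $e_{j-1}$ and $G_{j-1}^\circ$ are generated without using $G_j$. So under $Q'$, rotation invariance makes $g_j$ standard Gaussian and independent of $(\theta^j,G_{j-1}^\circ)$. It is then independent of $\mathcal F_j$ as well. By (F2) and Lemma 5.6,
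$$\eta_j^2\le2\sum_{1\le i<j}\eta_i^2+\frac2d\,\mathbb E_P\|\Phi_j(\theta)-\Phi_j(\theta^{j-1,j})\|^2 . \tag{11}$$
We bound the last term in two moves.

*From $\theta$ to $\theta^{j-1}$.* For $j=1$, inequality (5) bounds the change in $L^2$ by $C\kappa_0t\sqrt d$.

For $j\ge2$, first replace $G_{j-1}$ by $G_{j-1}[s_{j-2}\to g'_{j-1}]$. Condition on $y_{<j}$ and on the other blocks of $\theta$. This fixes $\Phi_j$ as a function of block $j-1$. By (F2) and (10), the conditional divergence of $G_{j-1}$ from $\gamma$ is at most $4d/\nu^2$ on average.

By Step 4(b), Lemma 5.5 applies to $\bar s_{j-2}$, with $\sigma=C^j$ and $\kappa\le12/\nu$, whenever the earlier blocks have norm at most $1.6\sqrt d$. The complementary event has probability at most $C/d$, and on it we use the bound $\sqrt{2d}/\nu$. Since $d\ge\nu^{-15}$, the change in $L^2$ is at most
$$C^j\nu^{-2}d^{1/3}\le C^jt\sqrt d .$$

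Next, pass from $G_{j-1}[s_{j-2}\to g'_{j-1}]$ to $G_{j-1}^\circ$. On $\mathcal G$, these matrices differ by at most $C\sqrt d\,\|\bar e_{j-2}-\bar s_{j-2}\|$. Using (5), we obtain for every $j\ge1$
$$\|\Phi_j(\theta)-\Phi_j(\theta^{j-1})\|_{L^2}\le(C\kappa_{j-1}\epsilon_{j-2}+C^jt)\sqrt d . \tag{12}$$

*From $\theta^{j-1}$ to $\theta^{j-1,j}$.* Condition on $y_{<j}$ and on all blocks of $\theta^{j-1}$ except $G_j$. Again (F2) and (10) bound the conditional divergence of $G_j$ by $4d/\nu^2$ on average.

By Step 4(a), $\bar e_{j-1}$ is conditionally independent of $G_j$, and it satisfies the hypothesis of Lemma 5.5 with $\sigma=2$. Hence
$$\|\Phi_j(\theta^{j-1})-\Phi_j(\theta^{j-1,j})\|_{L^2}\le C\nu^{-2}d^{1/3}\le Ct\sqrt d . \tag{13}$$

Combining (11), (12) and (13) gives
$$\eta_j\le C\Big(\sum_{1\le i<j}\eta_i+\kappa_{j-1}\epsilon_{j-2}+C^jt\Big).$$
Recall that $\kappa_{j-1}\pi_{j-2}=\pi_j$ and that $\pi_j$ is nondecreasing. So this bound and (9) prove (8) for a large enough $C_1$.

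**Step 6: A good output would correlate with $e_k$.** The vector $u$ is a function of $y$, so it is $\mathcal F_k$-measurable. Apply Markov's inequality to (8) and to the bounds of Step 4, with failure probabilities that decay geometrically in $j$. We obtain an absolute constant $C_2$ and an event $\mathcal H$, with $\mathbb P(\mathcal G\setminus\mathcal H)\le1/4$, on which for all $j$:

- $\|\hat g_j-g_j\|/\sqrt d$ and $\|\bar e_j-\bar s_j\|$ are at most $C_2^{j+1}t\pi_j$;
- $|\langle s_0,u\rangle|\le C_2$ and $|\langle N_j,u\rangle|\le C_2^{j+1}$;
- $|\langle\bar s_{j-1},G_j^\top G_ju\rangle|\le C_2^{j+1}\sqrt d$;
- $|\langle\bar e_k,u\rangle|\le C_2/\sqrt d$.

Suppose that $\mathcal G\cap\mathcal H\cap\mathcal S$ occurs, and put $\chi_j=|\langle\bar e_j,u\rangle|$. We have $\|e_j\|\le4\sqrt d$ for all $j$. By (3), $\chi_0\ge ct$.

For $j\ge1$, the definitions of $e_j$ and $G_j^\circ$ give
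$$2\sqrt d\,\langle e_j-N_j,u\rangle=\langle\hat g_j,G_ju\rangle-\langle\hat g_j,g_j-g_j'\rangle\,\langle\bar e_{j-1},u\rangle . \tag{14}$$
By (4), $\|\hat g_j-g_j\|\le d_j/(16\sqrt d)$ when $B$ is large. The bounds defining $\mathcal G$ then imply $\langle\hat g_j,g_j-g_j'\rangle\ge d_j/2$.

For the other term in (14), write
$$\hat g_j=(\hat g_j-g_j)+G_j(\bar e_{j-1}-\bar s_{j-1})+G_j\bar s_{j-1}.$$
Using (3), (4) and $d^{-1/2}\le tB^{-j^2}$, we get
$$|\langle\hat g_j,G_ju\rangle|\le C^jd\,(t\pi_jr_j+d^{-1/2})\le2C^jd\,tB^{-j^2}.$$

Since $d_j\ge d/2^{j+2}$, equation (14) yields
$$\chi_j\ge c\,2^{-j}\chi_{j-1}-C^jtB^{-j^2}.$$
Choose a small constant $c_1$, and then $B\ge Cc_1^{-4}$. Induction gives $\chi_j\ge t\,c_1^{(j+1)^2}$. Therefore
$$\chi_k\ge tB^{-k^2}\ge\nu^{3/2}>C_2/\sqrt d,$$
which contradicts the definition of $\mathcal H$.

Thus $\mathbb P(\mathcal S)\le\frac14+\mathbb P(\mathcal G^c)\le\frac12$. The average excess loss is therefore at least
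$$\frac{\nu\kappa_0}{128}=\frac{\nu^{1-1/a_k}}{128\,B^4}.\qquad∎$$
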